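\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\feas}{\mathrm{feas}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{\textbf{Sparse Mean-Variance-CVaR Portfolios:\\
A Short Convergence Proof for Penalty Decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Mousavi, Salahi, and Boukouvalas for their penalty decomposition algorithm, which selects sparse mean-variance-CVaR portfolios with short-selling. One sweep of the inner block coordinate descent (BCD) method yields an inequality that compares the current iterate with every feasible portfolio on the same assets. Its limit shows that each accumulation point of the algorithm is a Lu--Zhang minimizer. No sequence of multipliers is formed, and Robinson's constraint qualification drops out of the theorem. The argument covers the exact inner loops of the original analysis, as well as inner loops stopped at a tolerance $o(1/\rho)$, where $\rho$ is the penalty parameter. An example with two assets shows that $O(1/\rho)$ is not enough.
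\end{abstract}

\section{Introduction}
Variance measures how much the return of a portfolio fluctuates, while conditional value at risk (CVaR) measures the size of its worst losses. An investor may wish to control both, to take short positions, and to hold only a few assets. The last requirement makes an otherwise convex model nonconvex, so an algorithm for it needs a guarantee on the quality of its output.

We study such a guarantee for the model of \cite{msb}:
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\R^n,\,\gamma\in\R}\quad
& f(x,\gamma):=\lambda_1x^TAx-\lambda_2\Psi^Tx+\lambda_2\delta\|x-\phi\|_1
+\lambda_3\Big(\gamma+\kappa\sum_{i=1}^m(-d_i^Tx-\gamma)^+\Big)\\
\text{subject to}\quad
& \e^Tx=1,\qquad L\le x\le U,\qquad \eta\circ x\ge0,\qquad \|x\|_0\le k.
\end{aligned}
\end{equation}
Throughout, $\lambda_1,\lambda_2\ge0$, $\lambda_3=1-\lambda_1-\lambda_2>0$, $A\succeq0$, $\delta\ge0$, $L<U$, $k\in[n]$, and $\kappa=1/(m(1-\beta))$ for a confidence level $\beta\in(0,1)$. The returns $\Psi$, the initial holdings $\phi$, the scenarios $d_i$, and the vector $\eta$ that prescribes long and short positions are arbitrary elements of $\R^n$. As in \cite{msb}, a feasible point $(x^\feas,\gamma^\feas)$ is given.

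Penalty decomposition for sparse problems is due to Lu and Zhang \cite{lz}. They attach multipliers to each outer iterate, normalize them, and use Robinson's constraint qualification to show by contradiction that they are bounded. This scheme was carried over to portfolio models in \cite{ms,mm}. Kanzow and Lapucci \cite{kl} need only a much weaker regularity condition, but they work with limiting normal cones and a continuously differentiable objective. For the nonsmooth problem \eqref{P}, Mousavi, Salahi, and Boukouvalas \cite[Theorem 3.2]{msb} follow the scheme of \cite{lz}. Their theorem asserts that the algorithm has a feasible accumulation point, and that this point is a Lu--Zhang minimizer if Robinson's condition holds there.

We prove this theorem by comparing objective values. Once the $k$ assets used by an iterate are fixed, both steps of a BCD sweep solve convex problems. Adding their two optimality inequalities bounds the current objective value by that of any feasible portfolio on those assets, and the bound passes to the limit. This replaces the KKT systems of the subproblems, the normalization argument, and the constraint qualification. Boundedness comes from one level set, so the closed-form updates and eigenvalue estimates of \cite{msb} are not needed either.

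The ingredients have precedents. The level-set argument and the proof of Theorem \ref{thm:saddle} follow \cite[Section 4.1]{lz}. The closest earlier idea is found there too: for smooth convex data, convexity makes a saddle point a local minimizer of the penalty subproblem. Tseng \cite{tseng} shows that blockwise optimality gives joint stationarity when the nonsmooth terms are separable. Passing to the limit in objective values is the classical treatment of globally solved penalty subproblems \cite[Theorem 17.1]{nw}, and Tran-Dinh \cite{td} uses value estimates for alternating penalty methods on convex problems. Our contribution is to apply these ideas on a fixed support, where they settle the convergence of the outer loop.

Section \ref{sec:method} recalls the algorithm, and Section \ref{sec:conv} proves its convergence. Section \ref{sec:examples} examines the hypotheses through two examples. Two routine lemmas are proved in the appendix. The only results we quote without proof are textbook rules for subgradients, used in Lemma \ref{lem:kkt} to restate the conclusion with multipliers.

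\textbf{Notation}. We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The vector of ones is $\e$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. The set $\supp(x)$ contains the indices of the nonzero entries of $x$, and $\|x\|_0$ is its size. For $\Lcal\subseteq[n]$, the complement is $\Lcal^c$ and the corresponding subvector of $x$ is $x_\Lcal$. Finally, $\Gamma^\pm=\{i\mid\pm\eta_i>0\}$, and $\partial$ is the subdifferential of convex analysis.

\section{The Penalty Decomposition Algorithm}\label{sec:method}
This section writes the method of \cite{msb} with two blocks of variables.

\subsection{Methodology}
The method distributes the objective and the constraints over $x$ and three copies $y,z,w$ of it, which range over
\begin{align*}
\Xcal&:=\{x\mid\e^Tx=1\}, & \Ycal&:=\{y\mid\eta\circ y\ge0,\ \|y\|_0\le k\},\\
\Zcal&:=\{z\mid L\le z\le U\}, & \Wcal&:=\Xcal\cap\Zcal.
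\end{align*}
Note that $\Ycal$ is the union of the finitely many closed convex sets
\[
\Ycal_\Lcal:=\{y\mid\eta\circ y\ge0,\ y_{\Lcal^c}=0\},\qquad \Lcal\subseteq[n],\quad|\Lcal|=k.
\]
The feasible portfolios on the assets $\Lcal$ form the polytope $\Ccal_\Lcal:=\Xcal\cap\Ycal_\Lcal\cap\Zcal$.

Put $v=(y,z,w,\gamma)$, $u=(x,v)$, and $\Vcal:=\Ycal\times\Zcal\times\Wcal\times\R$. The penalty function is
\[
q_\rho(u):=g(x)+H(v)+\rho D(u),
\]
where
\begin{align*}
g(x)&:=\lambda_1x^TAx-\lambda_2\Psi^Tx,\\
H(v)&:=\lambda_2\delta\|z-\phi\|_1+\lambda_3\Big(\gamma+\kappa\sum_{i=1}^m(-d_i^Tw-\gamma)^+\Big),\\
D(u)&:=\|x-y\|^2+\|x-z\|^2+\|x-w\|^2.
\end{align*}
These functions are convex and continuous, and $f(x,\gamma)=g(x)+H(x,x,x,\gamma)$.

For fixed $x$, the function $q_\rho$ is a sum of separate functions of $y$, $z$, and $(w,\gamma)$. The three successive updates of these variables in \cite{msb} therefore amount to one minimization over $\Vcal$. We say that $(x,v)$ is a \emph{sweep from} $\tilde v\in\Vcal$ if
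\begin{equation}\label{eq:sweep}
x\in\Argmin_{\Xcal}\,q_\rho(\cdot,\tilde v)\qquad\text{and}\qquad
v\in\Argmin_{\Vcal}\,q_\rho(x,\cdot).
\end{equation}
A \emph{saddle point}, or block-coordinate minimizer, is a point $(x,v)$ that is a sweep from $v$ itself.

\begin{algorithm}[H]
\caption{The BCD Method of \cite{msb}}\label{alg:bcd}
\begin{algorithmic}[1]
\STATE Input: $\rho>0$ and $v_0\in\Vcal$.
\STATE For $l=1,2,\dots$, let $u_l=(x_l,v_l)$ be a sweep from $v_{l-1}$.
\end{algorithmic}
\end{algorithm}

The output of Algorithm \ref{alg:bcd} can be understood in two ways, and we allow both.
\begin{itemize}
\item[(a)] \emph{Exact output.} It is an iterate or an accumulation point of the iterates, and it is a saddle point. We assign it the tolerance $\epsilon=0$. Such an output always exists by Theorem \ref{thm:saddle}.
\item[(b)] \emph{Output with tolerance $\epsilon$.} It is the first iterate $u_l$ that passes the test of \cite[(3)]{msb}:
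\begin{equation}\label{eq:stop}
\|a_l-a_{l-1}\|_\infty\le\epsilon\max(\|a_l\|_\infty,1)\qquad\text{for each of } a=x,y,z,w,\gamma.
\end{equation}
The test may begin at $l=2$, or at $l=1$ with any choice of $x_0$.
\end{itemize}
The experiments in \cite{msb} use (b), whereas the proof of \cite[Theorem 3.2]{msb} takes every output to be a saddle point, as in (a). Section \ref{sec:examples} shows that the theorem does require some such accuracy.

\begin{algorithm}[H]
\caption{The Penalty Decomposition Method of \cite{msb}}\label{alg:pd}
\begin{algorithmic}[1]
\STATE Input: $r>1$, $\rho_0>0$, $v_0^{(0)}\in\Vcal$, and
$\Upsilon\ge\max\{f(x^\feas,\gamma^\feas),\ \min_{\Xcal}q_{\rho_0}(\cdot,v_0^{(0)})\}$.
\FOR{$j=0,1,\dots$}
\STATE Run Algorithm \ref{alg:bcd} with $\rho_j$ and $v_0^{(j)}$. Call its output $u^{(j)}=(x^{(j)},v^{(j)})$ and its tolerance $\epsilon_j$.
\STATE Put $\rho_{j+1}=r\rho_j$.
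\STATE Put $v_0^{(j+1)}=v^{(j)}$ if $\min_{\Xcal}q_{\rho_{j+1}}(\cdot,v^{(j)})\le\Upsilon$, and $v_0^{(j+1)}=(x^\feas,x^\feas,x^\feas,\gamma^\feas)$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We omit the outer stopping test, since the convergence theorem concerns the infinite sequence $\{u^{(j)}\}$.

\subsection{Subproblems of Algorithm \ref{alg:bcd}}
The analysis uses neither formulas for the minimizers in \eqref{eq:sweep} nor their uniqueness. Their existence follows from the continuity of $q_\rho$ and the next lemma.

\begin{lemma}\label{lem:compact}
For all $\rho>0$ and $c\in\R$, the set $\{u\in\Xcal\times\Vcal\mid q_\rho(u)\le c\}$ is compact.
\end{lemma}

\section{Convergence Analysis}\label{sec:conv}
We first keep $\rho$ fixed and derive the comparison inequality. We then let $\rho$ tend to infinity in it.

\subsection{Analysis of Algorithm \ref{alg:bcd}}

\begin{theorem}\label{thm:saddle}
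The iterates $u_l$, $l\ge1$, of Algorithm \ref{alg:bcd} satisfy $q_\rho(u_l)\le\min_\Xcal q_\rho(\cdot,v_0)$. They are bounded, and each of their accumulation points is a saddle point.
\end{theorem}

\begin{proof}
By \eqref{eq:sweep}, for all $x\in\Xcal$ and $v\in\Vcal$,
\begin{equation}\label{eq:descent}
q_\rho(u_{l+1})\le q_\rho(x,v_l)\quad(l\ge0),\qquad\qquad
q_\rho(u_l)\le q_\rho(x_l,v)\quad(l\ge1).
\end{equation}
The first inequality gives the stated bound for $u_1$ and, with $x=x_l$, shows that $q_\rho(u_l)$ is non-increasing. Lemma \ref{lem:compact} then gives boundedness. If a subsequence tends to $\bar u=(\bar x,\bar v)$, then $\bar u\in\Xcal\times\Vcal$ and the whole monotone sequence $q_\rho(u_l)$ tends to $q_\rho(\bar u)$. Along that subsequence, \eqref{eq:descent} yields $q_\rho(\bar u)\le q_\rho(x,\bar v)$ and $q_\rho(\bar u)\le q_\rho(\bar x,v)$.
\end{proof}

The next inequality is the main step. For $v=(y,z,w,\gamma)$, write $s(v):=y+z+w$.

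\begin{theorem}\label{thm:compare}
Let $u=(x,v)$ be a sweep from $\tilde v$, and let $y\in\Ycal_\Lcal$ with $|\Lcal|=k$. Then, for all $(\hat x,\hat\gamma)\in\Ccal_\Lcal\times\R$,
\begin{equation}\label{eq:compare}
g(x)+H(v)+2\rho D(u)\ \le\ f(\hat x,\hat\gamma)+2\rho\,\big(s(v)-s(\tilde v)\big)^T(\hat x-x).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $a$ minimizes $\psi+S$ over a convex set, where $\psi$ is convex and $S$ is differentiable. Then every $b$ in that set satisfies
\begin{equation}\label{eq:vi}
\psi(a)\le\psi(b)+\nabla S(a)^T(b-a).
\end{equation}
Indeed, comparing $a$ with $a+\alpha(b-a)$ gives $0\le\alpha\big(\psi(b)-\psi(a)+\nabla S(a)^T(b-a)\big)+o(\alpha)$ as $\alpha\downarrow0$.

The point $x$ minimizes $q_\rho(\cdot,\tilde v)$ over $\Xcal$, which contains $\hat x$. The point $v$ minimizes $q_\rho(x,\cdot)$ over $\Vcal$, and hence over the convex subset $\Ycal_\Lcal\times\Zcal\times\Wcal\times\R$, which contains both $v$ and $\hat v:=(\hat x,\hat x,\hat x,\hat\gamma)$. Applying \eqref{eq:vi} to these two problems, we get
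\begin{align*}
g(x)&\le g(\hat x)+2\rho\,\big(3x-s(\tilde v)\big)^T(\hat x-x),\\
H(v)&\le H(\hat v)+2\rho\sum_{a=y,z,w}(a-x)^T(\hat x-a)\\
&=H(\hat v)+2\rho\,\big(s(v)-3x\big)^T(\hat x-x)-2\rho D(u),
\end{align*}
where the last line uses $\hat x-a=(\hat x-x)-(a-x)$. Their sum is \eqref{eq:compare}.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:pd}}
A point $(x^*,\gamma^*)$ is a \emph{Lu--Zhang minimizer} of \eqref{P} with index set $\Lcal$, $|\Lcal|=k$, if it minimizes $f$ over $\Ccal_\Lcal\times\R$. In \cite{msb}, this property is expressed by the KKT conditions of that convex problem. They ask for subgradients $\sigma\in\partial\|\cdot\|_1(x^*-\phi)$ and $\theta_i\in\partial(\cdot)^+(-d_i^Tx^*-\gamma^*)$, a number $t$, and vectors $T_1,T_2,T_5,T_6\ge0$ and $\Omega$ in $\R^n$ such that
\begin{equation}\label{eq:kkt}
\left\{
\begin{aligned}
&2\lambda_1Ax^*-\lambda_2\Psi+\lambda_2\delta\sigma-\lambda_3\kappa\sum_{i=1}^m\theta_id_i
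+t\e-T_1+T_2-T_5+T_6+\Omega=0,\\
&\lambda_3-\lambda_3\kappa\sum_{i=1}^m\theta_i=0,\\
&T_1^T(x^*-L)=T_2^T(U-x^*)=0,\qquad\Omega_\Lcal=0,\\
&\supp(T_5)\subseteq\Gamma^+,\qquad\supp(T_6)\subseteq\Gamma^-,\qquad T_5\circ x^*=T_6\circ x^*=0.
\end{aligned}
\right.
\end{equation}
Together with $x^*\in\Ccal_\Lcal$, this is system (14) of \cite{msb} with two misprints corrected: the factor $\lambda_3$ missing from the sum in its second line, and a sign in its last complementarity condition. The two descriptions agree without any constraint qualification.

\begin{lemma}\label{lem:kkt}
A point $(x^*,\gamma^*)\in\Ccal_\Lcal\times\R$ minimizes $f$ over $\Ccal_\Lcal\times\R$ if and only if \eqref{eq:kkt} has a solution.
\end{lemma}

We can now prove \cite[Theorem 3.2]{msb}, without Robinson's condition and without the restriction $\rho\ge1$.

\begin{theorem}\label{thm:main}
Let $u^{(j)}=(x^{(j)},y^{(j)},z^{(j)},w^{(j)},\gamma^{(j)})$, $j\ge0$, be generated by Algorithm \ref{alg:pd}.
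\begin{itemize}
\item[(i)] The sequence is bounded. Each accumulation point $u^*=(x^*,y^*,z^*,w^*,\gamma^*)$ satisfies $x^*=y^*=z^*=w^*$ and is the limit of a subsequence on which $y^{(j)}_{\Lcal^c}=0$ for a fixed $\Lcal\subseteq[n]$ with $|\Lcal|=k$. For any such $\Lcal$ we have $x^*\in\Ccal_\Lcal$, and in particular $x^*_{\Lcal^c}=0$.
\item[(ii)] Suppose that the inner outputs are exact or, more generally, that $\rho_j\epsilon_j\to0$. Then, for all $u^*$ and $\Lcal$ as in (i), the point $(x^*,\gamma^*)$ is a Lu--Zhang minimizer of \eqref{P} with index set $\Lcal$, and \eqref{eq:kkt} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $\min_\Xcal q_{\rho_j}(\cdot,v_0^{(j)})\le\Upsilon$ for every $j$. This follows from the choice of $\Upsilon$ if $j=0$, from the test in step 5 if there is no restart, and from taking $x=x^\feas$ after a restart. By Theorem \ref{thm:saddle} and continuity, $q_{\rho_j}(u^{(j)})\le\Upsilon$. Since $\rho_j\ge\rho_0$, all $u^{(j)}$ lie in
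\[
K:=\{u\in\Xcal\times\Vcal\mid q_{\rho_0}(u)\le\Upsilon\},
\]
which is compact by Lemma \ref{lem:compact}. Moreover,
\[
D(u^{(j)})\le\frac{\Upsilon-\min_K(g+H)}{\rho_j}\longrightarrow0,
\]
so $x^*=y^*=z^*=w^*$. Along a subsequence converging to $u^*$, one of the finitely many sets $\Ycal_\Lcal$ contains $y^{(j)}$ infinitely often. For any such $\Lcal$, closedness gives $x^*\in\Xcal\cap\Ycal_\Lcal\cap\Zcal=\Ccal_\Lcal$.

(ii) Let $R\ge1$ bound $\|u\|_\infty$ on $K$. Each $u^{(j)}$ is a sweep from a point $\tilde v^{(j)}$ with
\[
\|s(v^{(j)})-s(\tilde v^{(j)})\|_\infty\le3R\epsilon_j.
\]
For an exact output, take $\tilde v^{(j)}=v^{(j)}$. Otherwise, take the preceding inner iterate and use \eqref{eq:stop}. Now fix $(\hat x,\hat\gamma)\in\Ccal_\Lcal\times\R$. On the subsequence from (i), Theorem \ref{thm:compare} and $D\ge0$ give
\[
g(x^{(j)})+H(v^{(j)})\le f(\hat x,\hat\gamma)+6R\rho_j\epsilon_j\,\|\hat x-x^{(j)}\|_1.
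\]
In the limit, $f(x^*,\gamma^*)\le f(\hat x,\hat\gamma)$. Thus $(x^*,\gamma^*)$ minimizes $f$ over $\Ccal_\Lcal\times\R$, and Lemma \ref{lem:kkt} gives \eqref{eq:kkt}.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
Both examples can be checked by hand. Neither is used in the proof above.

\textbf{Robinson's condition can fail.} It is remarked in \cite{msb} that this condition, numbered (13) there, is automatic because the constraints are affine. However, take $k=5<n$, $U=-L=0.2\,\e$, and $\eta=0$. Every feasible portfolio has exactly five nonzero weights, all at their upper bounds, so $\Lcal$ is its support. Robinson's condition would provide a direction $d$ with $d_\Lcal\le0$, $d_{\Lcal^c}=0$, and $\e^Td=1$, which is impossible. Theorem \ref{thm:main} still applies to this instance.

\textbf{The inner tolerance must decrease.} Take $n=k=2$, $m=1$, $\lambda_1=0$, $\lambda_2=\lambda_3=1/2$, $\delta=0$, $d_1=0$, $\Psi=\eta=(2,0)^T$, $L=0$, and $U=\e$. The feasible portfolios are $\pi(\tau):=(\tau,1-\tau)^T$ with $0\le\tau\le1$. Here $g(\pi(\tau))=-\tau$, and $H$ depends only on $\gamma$ and is minimized only at $\gamma=0$. Hence $(\pi(1),0)$ is the only Lu--Zhang minimizer.

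Run Algorithm \ref{alg:pd} with $r=2$, $\rho_0\ge1$, $\Upsilon=1$, and $(x^\feas,\gamma^\feas)=(\pi(1/2),2)$, starting from this feasible point. If $y=z=w=\pi(\tau)$, the $x$-step minimizes $-\tau'+6\rho(\tau'-\tau)^2$ over $\tau'$. The sweep therefore produces
\[
x=y=z=w=\pi\Big(\tau+\frac1{12\rho}\Big),\qquad\gamma=0,
\]
as long as $\tau+1/(12\rho)\le1$. The value of $q_\rho$ at this point is negative for every $\rho$, so no restart occurs. If outputs of type (b) are used with $\epsilon_j\ge1/(12\rho_j)$, each inner loop ends within two sweeps. The total increase of $\tau$ is then at most $\sum_j1/(6\rho_j)=1/(3\rho_0)\le1/3$. Consequently, $x^{(j)}\to\pi(\tau^*)$ with $1/2\le\tau^*\le5/6$. No inequality is active at this limit and $\Lcal^c$ is empty, so Robinson's condition holds. Yet the limit is not a Lu--Zhang minimizer.

Thus $\rho_j\epsilon_j\to0$ cannot be weakened to boundedness of $\rho_j\epsilon_j$. For large $\rho_0$, the example also covers any fixed tolerance $\epsilon>0$, so \cite[Theorem 3.2(ii)]{msb} cannot be read as a statement about fixed tolerances.

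\section{Conclusion}
The convergence theorem for the penalty decomposition algorithm of \cite{msb} follows from a compact level set and the single inequality \eqref{eq:compare}. Every accumulation point is an optimal portfolio on some set of $k$ assets, whether or not Robinson's condition holds. The same inequality shows that the practical inner stopping test preserves this guarantee when its tolerance is $o(1/\rho)$.

\begin{thebibliography}{9}
\bibitem{kl} C. Kanzow and M. Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. \emph{Computational Optimization and Applications} (2023). arXiv:2210.05379.
\bibitem{lz} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM Journal on Optimization} 23 (2013), 2448--2478. arXiv:1205.2334.
\bibitem{mm} A. Mousavi and G. Michailidis. Cardinality constrained mean-variance portfolios: a penalty decomposition algorithm. arXiv:2309.16004.
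\bibitem{msb} A. Mousavi, M. Salahi, and Z. Boukouvalas. Sparse extended mean-variance-CVaR portfolios with short-selling. arXiv:2404.00605.
\bibitem{ms} A. Mousavi and J. Shen. A penalty decomposition algorithm with greedy improvement for mean-reverting portfolios with sparsity and volatility constraints. arXiv:2104.07887.
\bibitem{nw} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}. 2nd ed., Springer, 2006.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{td} Q. Tran-Dinh. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367.
\bibitem{tseng} P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{Journal of Optimization Theory and Applications} 109 (2001), 475--494.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:compact}}
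\begin{proof}
The set is closed, because $\Xcal\times\Vcal$ is closed and $q_\rho$ is continuous. The variables $z$ and $w$ lie in the box $\Zcal$, so there is $M$ with $\|z\|\le M$ and $|d_i^Tw|\le M$ for all $i$. Using $A\succeq0$ and $(-d_i^Tw-\gamma)^+\ge\max(0,-M-\gamma)$, we obtain
\[
q_\rho(u)\ \ge\ \Big(\rho\|x\|^2-(2\rho M+\lambda_2\|\Psi\|)\|x\|\Big)
+\rho\|x-y\|^2
+\lambda_3\max\Big(\gamma,\ -\frac{M+\beta\gamma}{1-\beta}\Big).
\]
The three terms are bounded below and tend to infinity with $\|x\|$, $\|x-y\|$, and $|\gamma|$, respectively. Hence $x$, $y$, and $\gamma$ are also bounded on the set.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kkt}}
\begin{proof}
We use the following facts about finite convex functions on a Euclidean space \cite[Theorems 23.8, 23.9, and 27.4]{rock}. The subdifferential of a sum is the sum of the subdifferentials. The subdifferential of $a\mapsto\psi(Ba+b)$ is $B^T\partial\psi(Ba+b)$. A point $a$ of a convex set minimizes $\psi$ over that set if and only if some $\xi\in\partial\psi(a)$ satisfies $\xi^T(a'-a)\ge0$ for all $a'$ in the set.

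By the first two facts, the subgradients of $f$ at $(x^*,\gamma^*)$ are the pairs $(p,p_0)$ with
\[
p=2\lambda_1Ax^*-\lambda_2\Psi+\lambda_2\delta\sigma-\lambda_3\kappa\sum_{i=1}^m\theta_id_i,
\qquad p_0=\lambda_3-\lambda_3\kappa\sum_{i=1}^m\theta_i,
\]
where $\sigma$ and $\theta_i$ range over the subdifferentials specified before \eqref{eq:kkt}. By the third, $(x^*,\gamma^*)$ is a minimizer if and only if one such pair satisfies
\begin{equation}\label{eq:subgrad}
p_0=0\qquad\text{and}\qquad p^T(x-x^*)\ge0\quad\text{for all }x\in\Ccal_\Lcal.
\end{equation}
If \eqref{eq:kkt} holds, then so does \eqref{eq:subgrad}, since for $x\in\Ccal_\Lcal$,
\[
p^T(x-x^*)=T_1^T(x-L)+T_2^T(U-x)+T_5^Tx-T_6^Tx\ge0.
\]

Conversely, assume \eqref{eq:subgrad}. We use the usual exchange argument for a single budget constraint. Let $I_\uparrow$ and $I_\downarrow$ be the sets of $i\in\Lcal$ for which the bound and sign constraints allow $x_i^*$ to increase and to decrease, respectively. Moving a small weight from $i'\in I_\downarrow$ to $i\in I_\uparrow$ shows that $p_i\ge p_{i'}$. Hence there is $t\in\R$ with $p_i+t\ge0$ on $I_\uparrow$ and $p_i+t\le0$ on $I_\downarrow$. Define the multipliers as follows, with all other entries zero.
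\begin{itemize}
\item If $i\in\Lcal$ and $p_i+t>0$, then $i\notin I_\downarrow$. So either $x_i^*=L_i$, or else $i\in\Gamma^+$ and $x_i^*=0$. Assign $p_i+t$ to $(T_1)_i$ in the first case and to $(T_5)_i$ in the second.
\item If $i\in\Lcal$ and $p_i+t<0$, then $i\notin I_\uparrow$. So either $x_i^*=U_i$, or else $i\in\Gamma^-$ and $x_i^*=0$. Assign $-(p_i+t)$ to $(T_2)_i$ in the first case and to $(T_6)_i$ in the second.
\item If $i\notin\Lcal$, put $\Omega_i=-(p_i+t)$.
\end{itemize}
These multipliers satisfy \eqref{eq:kkt}.
\end{proof}

\end{document}
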